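# The Breakdown Point of Online Robust PCA at Linear Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Online Robust PCA (OR-PCA) algorithm of Feng, Xu and Yan estimates a subspace from corrupted samples in one pass. It is a non-convex method, and its existing analysis does not establish when it finds the true subspace. In this paper, we determine its breakdown point when the rank is a fixed fraction $\gamma$ of the dimension $p\to\infty$. The authentic samples are isotropic Gaussian on a random subspace, and a fraction $\rho$ of the entries carry independent symmetric errors from a class that includes uniform errors of any magnitude. The algorithm starts from a random basis with prior weight proportional to $p$, and solves each basis update exactly. Below the Donoho–Tanner curve $\gamma=\gamma^*(\rho)$, we prove that it reaches any fixed accuracy in expressed variance after $O(p)$ samples, for all fixed regularization parameters and uniformly in the size of the errors. Above the curve, its worst-case reconstruction error is unbounded. Thus OR-PCA has the same breakdown point as robust regression on the *known* subspace. Its region of success includes a band in which batch Principal Component Pursuit has non-vanishing error for every choice of its weight.

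## 1 Introduction

Robust Principal Component Analysis (RPCA) seeks a low-dimensional subspace in data whose entries may be grossly wrong. Its standard formulation, Principal Component Pursuit (PCP) [3], is a convex program over the whole sample matrix. Feng, Xu and Yan [8] factorized the nuclear norm in this program and obtained OR-PCA, which stores only a basis and two running sums. Their simulations show it working with ranks proportional to the dimension and with tens of percent of the entries corrupted.

However, the theory does not explain these simulations. The argument in [8] is that OR-PCA approaches the batch optimum and so inherits the robustness of PCP. Its step from stationarity to optimality needs a spectral-norm bound on the residual (equation (8.7) of its supplement), which does not follow from stationarity. Moreover, such an argument cannot say how many samples are needed, or how much corruption the online algorithm tolerates.

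We study the trajectory of the algorithm directly. We work at rank $r=\lfloor\gamma p\rfloor$, with isotropic Gaussian samples on a random subspace and independent symmetric errors. In this model, and with the initialization of Section 4, OR-PCA has a sharp breakdown point. It is the Donoho–Tanner curve, which also limits $\ell_1$ and Huber regression when the subspace is given. Learning the subspace in one pass from a random start therefore costs nothing in breakdown point. We also show that PCP fails strictly before this curve.

The intuition is as follows. Each step of OR-PCA is a robust regression of a new sample on the current basis. If the basis has no preference for any coordinates, this regression turns sparse gross errors into white noise. Below the curve, the variance of that noise is bounded however large the errors are. OR-PCA then behaves like an ordinary subspace tracker on noisy data, and a determinant measuring its overlap with the true subspace keeps growing.

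Our main technical contribution is to prove this Gaussian equivalence along the trajectory. The difficulty is that the basis has order $p^2$ degrees of freedom, is built from the corrupted data, and is not rotationally invariant. We show that symmetry under signed permutations, together with Gaussian concentration, keeps it sufficiently generic.

## 2 Related Work

The classical guarantees for PCP allow a constant fraction of random errors up to rank of order $p/\log^2p$ [3, 9]. Among online methods, OR-PCA builds on the surrogate scheme of [16], and its basis update is a robust form of the tracker in [21]. GRASTA [12] takes gradient steps on the Grassmannian. Recovery guarantees are available for recursive projected compressive sensing [17], but they allow only an $O(1/r)$ fraction of outliers in each sample. Global convergence of the subgradient method was recently proved for a symmetric rank-one RPCA objective [2]. Wang, Eldar and Lu [19] derive exact scaling limits for subspace trackers with missing data at fixed rank. To our knowledge, there is no earlier recovery guarantee for OR-PCA from a random start at linear rank.

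The critical curve comes from regression with a known design. It is the weak threshold of Donoho and Tanner [5] for $\ell_1$ decoding. Donoho and Montanari [4] showed that the variance of Huber regression breaks down on the same curve. Our scalar equations are a ridge version of theirs.

The works closest to ours in technique concern approximate message passing. We use a divergence-free iteration [15, 18], the conditioning method [1, 18], and universality for delocalized matrices [6, 7, 20, 11]. Our graph reduction is that of Wang, Zhong and Fan [20]. In those works delocalization is an assumption on a given matrix, whereas we must establish it for a matrix that the algorithm learns. Gaussian equivalences for batch denoising at linear rank are conjectured in [13] and studied in [23]. The determinant of the overlap was used as a potential for GROUSE by Zhang and Balzano [22].

## 3 Problem Formulation

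### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a $p\times p$ matrix, $\langle X\rangle=\operatorname{tr}X/p$. The variables $G,G'$ are independent standard normals.

The parameters $\gamma,\rho\in(0,1)$ and $\lambda_1,\lambda_2,a>0$ are fixed, and $r=\lfloor\gamma p\rfloor$. Positive constants $C,\kappa$ depend only on these five parameters, and $C_*$ only on $(\gamma,\rho)$. Constants $C'$ may also depend on the error law and on the time horizon $\tau$. Limits are taken as $p\to\infty$ with all of these fixed, and "w.h.p." means with probability tending to one.

### 3.2 Data Model and Objective Function

Let $U\in\mathbb R^{p\times r}$ be a uniformly random orthonormal frame, and let $\Sigma=UU^T$. The samples are
$$z_t=x_t+e_t,\qquad x_t=\Sigma\omega_t,\qquad e_t=\varphi(g_t),$$
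where $\omega_t,g_t\sim\mathcal N(0,I_p)$ are independent and $\varphi$ acts entrywise. We assume $\varphi\in\mathcal E_\rho$, the class of odd Lipschitz functions with $\mathbb P(\varphi(G)\ne0)\le\rho$. The Lipschitz constant is arbitrary.

The class contains the errors used in [8], which vanish with probability $1-\rho$ and are otherwise uniform on $[-M,M]$. To see this, compose their quantile function with the normal distribution function. We call them *uniform errors of size $M$*.

For a basis $L$, put $W=LL^T/\lambda_1$. The loss of [8] and its dual form are
$$\ell(z,W)=\min_{\mathbf r,\hat e}\ \tfrac12|z-L\mathbf r-\hat e|^2+\tfrac{\lambda_1}2|\mathbf r|^2+\lambda_2\|\hat e\|_1=\max_{\|y\|_\infty\le\lambda_2}\ y^Tz-\tfrac12y^T(I+W)y.\tag{1}$$
Let $\psi$ clip each entry to $[-\lambda_2,\lambda_2]$. The maximizer $y=y(z,W)$ is the unique solution of $y=\psi(z-Wy)$. The minimizers are $\mathbf r=L^Ty/\lambda_1$ and $\hat e=z-Wy-y$.

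### 3.3 The Critical Curve

The function $\mu(\alpha)=\rho\alpha-(1-\rho)\mathbb E(|G|-\alpha)_+$ is increasing and has one positive zero $\alpha^*$. Define
$$\gamma^*(\rho)=(1-\rho)\,\mathbb P(|G|\le\alpha^*).$$
This is the Donoho–Tanner curve. It also equals Huber's least Fisher information under $\rho$-contamination [14, 4].

## 4 Recovery and Breakdown of OR-PCA

Algorithm 1 is the algorithm of [8] with the basis subproblem solved exactly. The initial running sums are not specified in [8]. We choose them to give the random initial basis the weight $ap$, and we absorb the term $\lambda_1I$ of [8] into $A_0$.

---
**Algorithm 1** OR-PCA

**Initialize:** a uniformly random orthonormal frame $L_0$, $A_0=apI$, $B_0=apL_0$.

**For** $t=1,2,\dots$:
1. Compute the minimizer $(\mathbf r_t,\hat e_t)$ in (1) for $z_t$ and $L_{t-1}$. Output $\hat x_t=L_{t-1}\mathbf r_t$.
2. Set $A_t=A_{t-1}+\mathbf r_t\mathbf r_t^T$ and $B_t=B_{t-1}+(z_t-\hat e_t)\mathbf r_t^T$.
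3. Set $L_t=B_tA_t^{-1}$.
---

With $P_t$ the projector onto the range of $L_t$, the expressed variance and the reconstruction error are
$$\mathrm{EV}_t=\operatorname{tr}(\Sigma P_t)/r,\qquad \mathrm{MSE}_t=\mathbb E|\hat x_t-x_t|^2/p.$$
The following two theorems are our main results. Write $\varepsilon(\tau)=(\log\log\tau/\log\tau)^{1/4}$.

**Theorem 1** (Recovery). *Let $\gamma<\gamma^*(\rho)$. For every $\varphi\in\mathcal E_\rho$ and $\tau\ge16$, we have $\limsup_p\max_{t\le\tau p}\mathrm{MSE}_t\le C$. Moreover, at $t=\lfloor\tau p\rfloor$,*
$$\limsup_{p}\ \mathbb E[1-\mathrm{EV}_t]\le C\varepsilon(\tau),\qquad \limsup_p\ \mathrm{MSE}_t\le C_*\lambda_2^2+C\varepsilon(\tau).$$

**Theorem 2** (Breakdown). *Let $\gamma>\gamma^*(\rho)$. For $\tau\ge C$ and uniform errors of size $M\ge C\log\tau$,*
$$\liminf_p\ \max_{t\le\tau p}\mathrm{MSE}_t\ge\kappa\left(\frac{\log\tau}{\log\log\tau}\right)^2.$$

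The constants do not depend on the error law. Hence the worst-case error over $\varphi$ and $\tau$ is finite below the curve and infinite above it, for every choice of $(\lambda_1,\lambda_2,a)$. Below the curve, any fixed subspace accuracy needs $O(p)$ samples. The reconstruction error can be made arbitrarily small by taking $\lambda_2$ small and then $\tau$ large.

We do not expect the rate $\varepsilon(\tau)$ to be sharp. Theorem 2 concerns the reconstruction and makes no claim about $\mathrm{EV}_t$.

## 5 Proof Sketch

There are four steps: (I) we replace the corrupted sample by a Gaussian one; (II) we show that the noise level of the Gaussian sample has a transition at $\gamma^*$; (III) we use a determinant to show that the basis comes close to the true subspace; (IV) we use the expected loss to show that it stays close. Complete proofs are in the supplementary material.

We need a slightly more general sample. For $W\succeq0$ and symmetric $V$ with $\|V\|\le1$, let $x=V\omega$ and $y=y(x+\varphi(g),W)$. Averaging over $(\omega,g)$ only, define
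$$S=\mathbb E\,yy^T,\qquad T=\mathbb E\,yx^T,\qquad F(W,V)=\mathbb E\,\ell(x+\varphi(g),W)/p.$$

**Lemma 1** (Regularity).

1. *$|y(z,W)-y(z',W')|\le|z-z'|+|(W-W')y(z',W')|$.*
2. *$S$ and $T$ have norm at most $C'$ and are $C'$-Lipschitz in $(W,V)$ for the Frobenius norm. Also $\operatorname{Var}(y^TNy)\le C'\|N\|_F^2$ for every $N$.*
3. *With probability at least $1-e^{-p}$, $\|L_t\|\le C'$ for all $t\le\tau p$.*

The Gaussian sample is described by two numbers $c\in(0,1]$ and $v>0$. Put
$$J=(I+cW)^{-1},\quad j=\langle J\rangle,\quad m=\langle J^2\rangle,\quad s^2=\langle J^2V^2\rangle,\quad\beta=\frac{1-j}{cj}.$$
With $e=\varphi(G')$, put
$$Y=\psi\Big(\frac{e+vG}{1+\beta}\Big),\qquad Q=\frac{\mathbb EY^2}{(cj)^2},\qquad\sigma^2=Q-v^2.$$
We require
$$\mathbb P\big(|e+vG|\le(1+\beta)\lambda_2\big)=1-j+cj,\qquad v^2=\frac{s^2}m+\Big(1-\frac{j^2}m\Big)Q.\tag{2}$$
By Gaussian integration by parts, the first equation gives $\sigma^2=\mathbb E(Y/(cj)-vG)^2>0$. Define
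$$S^\circ=c^2J(V^2+\sigma^2I)J,\qquad T^\circ=cJV^2.$$
These would equal $S$ and $T$ if $y$ were $cJ(x+\sigma\xi)$ with $\xi$ an independent standard Gaussian vector.

**Theorem 3** (Gaussian equivalence). *Let $\varphi\in\mathcal E_\rho$, $t=t(p)\le\tau p$ and $W_t=L_tL_t^T/\lambda_1$. Let $V$ be $\Sigma$, $\Sigma/2$, or $\eta I$ with fixed $\eta\in(0,1]$. For any solution of (2) at $(W_t,V)$,*
$$\|S-S^\circ\|_F+\|T-T^\circ\|_F=o(\sqrt p)\quad\text{in probability}.\tag{3}$$

Next, we locate the transition in the scalar system.

**Lemma 2** (The scalar system). *For $V\neq0$, system (2) has a solution. If $\|W\|$ is bounded above and $\langle V^2\rangle$ is bounded away from zero, all solutions lie in a fixed compact subset of $(0,1]\times(0,\infty)$. If $\operatorname{rank}W\le r$, every solution satisfies $c^2(1+\sigma^2)\le C$ and the following.*

1. *If $\gamma<\gamma^*$, then $c\ge\kappa$, $\sigma\le C$, and $s^2+\sigma^2\langle(I-J)^2\rangle\le C_*(s^2+\lambda_2^2)$.*
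2. *If $\gamma>\gamma^*$ and the errors are uniform of size $M\ge C(1+\langle W\rangle)$, then $c^2(1+\sigma^2)\ge\kappa$ and $j\ge1-\gamma+\kappa$.*

In the third step we follow the determinant of $U^TL_t$. Using $L=L_t$ and a solution of (2) at $(W_t,\Sigma)$, set
$$H=\Big(I+\frac c{\lambda_1}L^TL\Big)^{-1},\quad N_t=\frac{c^2}{\lambda_1}H\Big[(1+\sigma^2)I+\frac c{\lambda_1}L^T(I-\Sigma)L\Big]H,\quad n_t=\operatorname{tr}(A_t^{-1}N_t).\tag{4}$$
The nonnegative number $n_t$ drives the growth of the determinant. Since the basis can grow only slowly, the sum of the $n_t$ must be small.

**Theorem 4** (Growth of the overlap). *Let $\varphi\in\mathcal E_\rho$ and $\tau\ge16$. W.h.p., $\|L_t\|_F^2\le Cp\log\tau$ for all $t\le\tau p$, and*
$$\sum_{t\in\mathcal T}n_t\le Cp\log\log\tau$$
*for a set $\mathcal T$ that omits at most $Cp\log\tau$ of the times $t\le\tau p$.*

Below the curve this forces $D_t=\langle\Sigma(I+W_t)^{-1}\rangle$ to be small at some time. Note that $1-\mathrm{EV}_t\le pD_t/r$. Finally, we show that $D_t$ remains small.

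**Theorem 5** (Stability). *Let $\gamma<\gamma^*$ and $\varphi\in\mathcal E_\rho$, and fix $\theta\ge1$. For $t_0\le t\le\tau p$,*
$$\mathbb ED_t\le C\big(\theta\,\mathbb ED_{t_0}+1/\theta+\mathbb E\operatorname{tr}A_{t_0}^{-1}\big)+o(1).$$

Theorems 4 and 5 give Theorem 1. Above the curve, Theorem 4 can hold only if $A_t$ grows faster than linearly in $t$, and this gives Theorem 2.

## 6 Comparison with Batch RPCA

Let $Z=X+E$ collect $n$ samples. PCP minimizes $\|\hat X\|_*+\lambda\|Z-\hat X\|_1$. An elementary necessary condition separates it from OR-PCA.

**Theorem 6.** *Let $\varphi\in\mathcal E_\rho$ have $\mathbb P(\varphi(G)\ne0)=\rho$, and suppose $\gamma+\rho\gamma(1-\gamma)>\gamma^*(\rho)$. There is $\epsilon>0$ such that, for any $n=n(p)\ge p$, w.h.p. every PCP solution for every $\lambda>0$ satisfies $\|\hat X-X\|_F^2>\epsilon^2pn$.*

Table 1 evaluates the two conditions. For $\gamma$ between its two rows, OR-PCA can achieve arbitrarily small reconstruction error and the output of PCP cannot.

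**Table 1:** Limits on the rank fraction $\gamma$.

| $\rho$ | 0.1 | 0.3 | 0.5 |
|---|---|---|---|
| OR-PCA (exact threshold) | 0.67 | 0.35 | 0.17 |
| PCP (upper bound) | 0.65 | 0.29 | 0.12 |

## 7 Conclusions

In this work, we determined the breakdown point of OR-PCA at linear rank, for isotropic Gaussian samples and independent symmetric errors. From a random start, it tolerates as much corruption as robust regression on the known subspace, and more than PCP does. Isotropy is essential to our determinant identity, so recovery under a general covariance remains open. The sharp rate in $\tau$ and the behavior on the critical curve also remain open.

## References

[1] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[2] Z. Cai, L. Lai, T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062.

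[3] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.

[4] D. Donoho, A. Montanari. Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

[5] D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.

[6] R. Dudeja, Y. Lu, S. Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 2023.

[7] R. Dudeja, S. Sen, Y. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inf. Theory*, 2024.

[8] J. Feng, H. Xu, S. Yan. Online robust PCA via stochastic optimization. *NIPS*, 2013.

[9] A. Ganesh, J. Wright, X. Li, E. Candès, Y. Ma. Dense error correction for low-rank matrices via principal component pursuit. arXiv:1001.2362.

[10] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

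[11] N. Gorini, C. Jones, D. Kunisky, L. Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

[12] J. He, L. Balzano, J. Lui. Online robust subspace tracking from partial information. arXiv:1109.3827.

[13] Z. He, Q. Chen, J. Ma, H. Zhang, X. Yuan. Extensive-rank matrix denoising under i.i.d. non-Gaussian noise. arXiv:2611.29179.

[14] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

[15] J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

[16] J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online learning for matrix factorization and sparse coding. *JMLR*, 2010.

[17] P. Narayanamurthy, N. Vaswani. Nearly optimal robust subspace tracking. arXiv:1712.06061.

[18] S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

[19] C. Wang, Y. Eldar, Y. Lu. Subspace estimation from incomplete observations: a high-dimensional analysis. arXiv:1805.06834.

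[20] T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037.

[21] B. Yang. Projection approximation subspace tracking. *IEEE Trans. Signal Process.*, 1995.

[22] D. Zhang, L. Balzano. Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. *AISTATS*, 2016.

[23] Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216.

---

# Supplementary Material

## A Proof of Lemma 1

**First claim.** Write $y,y'$ for the two maximizers in (1). Their optimality conditions give
$$(y-y')^T\big[z-(I+W)y-z'+(I+W')y'\big]\ge0.$$
Since $W\succeq0$, the claim follows.

**Second claim.** The vector $y$ is an odd $C'$-Lipschitz function of $(\omega,g)$. It is therefore centered and $C'$-sub-Gaussian, which bounds $\|S\|$ and $\|T\|$. The Gaussian Poincaré inequality gives the variance bound.

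Using the same $(\omega,g)$ for two pairs, the first claim gives
$$\mathbb E|y-y'|^2\le C'\big(\|W-W'\|_F^2+\|V-V'\|_F^2\big).\tag{5}$$
The Lipschitz bounds follow from the inequality $\|\mathbb E\,uw^T\|_F^2\le\|\mathbb E\,uu^T\|\,\mathbb E|w|^2$.

We record one more inequality. Inserting $y(z,W)$ in the maximum that defines $\ell(z,W')$ gives
$$F(W,V)-F(W',V)\le\tfrac12\langle S(W,V)(W'-W)\rangle.\tag{6}$$

**Third claim.** We prove it also for the *block algorithm*, which recomputes the basis only at the ends of blocks of a given length. Algorithm 1 has block length one.

Suppose a block has residual matrix $\mathbf Y$ and coefficient matrix $\mathbf R$. It changes $A$ to $A'=A+\mathbf R\mathbf R^T$ and $L$ to $L+\mathbf Y(A'^{-1}\mathbf R)^T$. Expanding $(A^{-1}-A'^{-1})A(A^{-1}-A'^{-1})\succeq0$ gives
$$A'^{-1}\mathbf R\mathbf R^TA'^{-1}\preceq A^{-1}-A'^{-1}.$$
The right sides telescope, so
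$$\|L_t\|\le1+\|[y_1,\dots,y_t]\|/\sqrt{ap}.$$
The $y_t$ are conditionally centered and $C'$-sub-Gaussian. A union bound over nets of the two unit spheres gives $\|[y_1,\dots,y_{\lfloor\tau p\rfloor}]\|\le C'\sqrt p$ with probability at least $1-e^{-p}$. The constant does not depend on the block length. ∎

Since $|y_t|\le\lambda_2\sqrt p$, the norm $\|L_t\|$ is always polynomially bounded. The exceptional event can thus be ignored in all expectations below.

## B Proof of Lemma 2

**Existence.** Suppose $\|W\|\le w$ and $\langle V^2\rangle\ge\eta>0$. Then
$$j\ge(1+w)^{-1},\qquad \eta(1+w)^{-2}\le s^2/m\le1,\qquad 0\le m-j^2\le c^2w^2.$$
So the right side of the second equation in (2) lies in a fixed interval $[v_-^2,v_+^2]$ with $v_->0$, for all $(c,v)$.

For $v\le v_+$, the probability in the first equation is at least $(1-\rho)\mathbb P(v_+|G|\le\lambda_2)$, while $1-j+cj\le c(1+w)$. Thus the left side of that equation is the larger one for all $c\le c_-$, for some $c_->0$. It is the smaller one at $c=1$. Lemma 5 gives a solution in $[c_-,1]\times[v_-,v_+]$, and there is none outside this rectangle.

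**Preliminaries.** The rank bound gives $1-\gamma\le m\le j$. Since $\sigma^2\le Q\le\lambda_2^2/(cj)^2$, we obtain $c^2(1+\sigma^2)\le C$.

Put $b=(1+\beta)\lambda_2$, $\alpha=b/v$ and $\pi=1-j+cj=(1+\beta)cj$. Then
$$\pi=\mathbb P(|e/v+G|\le\alpha),\qquad Q=v^2\nu/\pi^2,\quad\text{where }\nu=\mathbb E\min\{(e/v+G)^2,\alpha^2\}.$$
For infinitely large errors, $\pi$ and $\nu$ become
$$\pi_0(\alpha)=(1-\rho)\mathbb P(|G|\le\alpha),\qquad\nu_0(\alpha)=(1-\rho)\mathbb E\min\{G^2,\alpha^2\}+\rho\alpha^2.$$
Direct calculation gives $\nu_0=\pi_0+\alpha\mu$ and $\nu_0'=2\alpha(1-\pi_0)=2(\mu+\pi_0')$. Hence $(\pi_0^2/\nu_0)'$ has the sign of $\mu\cdot(\alpha\pi_0'-\pi_0)$. By concavity of $\pi_0$, this is the sign of $-\mu$. Therefore
$$\pi_0^2/\nu_0\le\pi_0(\alpha^*)=\gamma^*.\tag{7}$$
Let $\gamma_1=(\gamma+\gamma^*)/2$.

**First claim.** If $\pi>\gamma_1$, then $cj\ge\gamma_1-\gamma$ and $Q\le C_*\lambda_2^2$.

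Suppose instead that $\pi\le\gamma_1$. We have $\pi_0(\alpha)\le\pi\le\alpha$, so $\alpha\le\alpha_1:=\pi_0^{-1}(\gamma_1)<\alpha^*$. Put $k=-\mu(\alpha_1)>0$. The function $\min\{u^2,\alpha^2\}-\mathbf 1\{|u|\le\alpha\}$ never exceeds $\alpha^2$. Conditioning on whether $e=0$ therefore gives
$$\nu-\pi\le\nu_0-\pi_0=\alpha\mu(\alpha)\le-k\pi.$$
Thus $\pi Q\le(1-k)v^2$. Since $1-j^2/m\le1-j\le\pi$, the second equation of (2) gives $v^2\le s^2/(km)\le1/k$. Consequently
$$cj=\frac{\lambda_2\pi}{\alpha v}\ge\frac{\lambda_2\gamma_1\sqrt k}{\alpha_1},\qquad(1-j)Q\le v^2\le C_*s^2.$$
In both cases $c\ge\kappa$, and hence $\sigma\le C$. The last assertion follows from $\sigma^2\langle(I-J)^2\rangle\le(1-j)Q$.

**Second claim.** Since $1-j\le c\langle W\rangle$, we have $b\le C(1+\langle W\rangle)$. So $\delta=b/M$ is as small as we wish. Given $e\neq0$, the event $|e+vG|\le b$ has probability at most $\delta$. The second equation of (2) rearranges to $\mathbb EY^2=c^2(s^2+m\sigma^2)$. Hence
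$$c^2(1+\sigma^2)\ge\mathbb EY^2\ge\rho(1-\delta)\lambda_2^2.$$

If $1-j\le\gamma/2$, the bound on $j$ holds. Otherwise $\gamma/2\le\pi\le\pi_0+\delta$ and $\nu\ge(1-\delta)\nu_0$. For small $\delta$, (7) then gives $Q\ge v^2/\gamma_1$. By (2), $1-j^2/m\le\gamma_1$. So $j^2\ge(1-\gamma_1)(1-\gamma)$, where now $\gamma_1<\gamma$. ∎

## C Proof of Theorem 3

A *word* is a finite product of the matrices $(I+cW)^{-1},V,S,T,T^T$. A sequence of pairs $(W,V)$ with bounded norms is *flat* if every fixed word $X$ satisfies
$$\max_{i,k}|X_{ik}-\langle X\rangle\delta_{ik}|\le p^{-1/2+o(1)}\quad\text{uniformly in }c\in[0,1].$$

**Lemma 3.** *Let the random pair $(W,V)$ be a function of a standard Gaussian vector, with law invariant under conjugation by signed permutations. Suppose that, on an event of probability at least $1-e^{-\kappa p}$, this function is bounded in operator norm and $O(\log p/\sqrt p)$-Lipschitz in Frobenius norm. Then $(W,V)$ is almost surely flat.*

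*Proof.* By Lemma 1, every word has the same Lipschitz property. Since $\varphi$ is odd, every word also has an invariant law. Thus $X_{ik}$ and $X_{ii}-X_{kk}$ are symmetrically distributed for $i\ne k$.

Extend these functions from the good event to Lipschitz functions on the whole space. By Gaussian concentration, each exceeds $\log^2p/\sqrt p$ in absolute value with superpolynomially small probability. Take a union bound over $i,k$ and a grid of mesh $1/p$ in $c$, and apply the Borel–Cantelli lemma. ∎

**Lemma 4.** *Let $(W,V)$ be a deterministic sequence with $\|W\|$ bounded and $\liminf\langle V^2\rangle>0$. Suppose $(\bar W,V)$ is flat and $\|W-\bar W\|_F=o(\sqrt p)$. Then (3) holds for any solution of (2), and*
$$F(W,V)=\mathbb E[Ye]+\langle T^\circ\rangle-\tfrac12\langle(I+W)S^\circ\rangle+o(1).\tag{8}$$

*Proof.* By Lemma 1 and (6), we may replace $W$ by $\bar W$ while keeping $(c,v)$. Then (2) holds up to $o(1)$. Pass to a subsequence along which $c$, $v$ and the normalized traces of all words converge. The limits satisfy (2), with $c,v>0$.

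**An auxiliary iteration.** Using the limiting scalars, define
$$\chi(h,g)=\frac1{cj}\,\psi\Big(\frac{\varphi(g)+h}{1+\beta}\Big)-h.$$
At $(h,g)=(vG,G')$, and with $\pi=1-j+cj$, we have
$$\mathbb E\chi^2=\sigma^2,\qquad\mathbb E\partial_h\chi=0,\qquad\mathbb E(\partial_h\chi)^2=(1-\pi)/\pi.$$
The matrix $\Psi=J/\langle J\rangle-I$ has trace zero, and $\lim\langle\Psi^2\rangle\le(1-j)/j$. Since $\pi>1-j$, it follows that $\lim\langle\Psi^2\rangle\,\mathbb E(\partial_h\chi)^2<1$.

Truncate the Hermite expansion of $\chi$ and rescale. This gives an odd polynomial $f$, arbitrarily close to $\chi$ in $L^2$, with
$$\mathbb Ef^2=\sigma^2,\qquad\mathbb E\partial_hf=0,\qquad\vartheta:=\lim\langle\Psi^2\rangle\,\mathbb E(\partial_hf)^2<1.$$
Starting from an independent $h^0\sim\mathcal N(0,v^2I)$, define
$$\xi^k=f(h^k,g),\qquad h^{k+1}=\Psi\xi^k+Jx/\langle J\rangle.$$

Let $(\mathsf h_k)$ be a centered Gaussian sequence independent of $G'$. Its first term $\mathsf h_0$ has variance $v^2$ and is independent of the others, and
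$$\mathbb E\,\mathsf h_{k+1}\mathsf h_{l+1}=s^2/j^2+\lim\langle\Psi^2\rangle\,\mathbb E f(\mathsf h_k,G')f(\mathsf h_l,G').$$
By (2), every $\mathsf h_k$ has variance $v^2$. We claim that, for fixed $k$, every polynomial $P$ and every word $X$,
$$\begin{gathered}\frac1p\sum_i\mathbb EP(h_i^k,h_i^{k+1},g_i)\to\mathbb EP(\mathsf h_k,\mathsf h_{k+1},G'),\\ \frac1p\mathbb E\,(\xi^k)^TX\xi^k-\sigma^2\langle X\rangle\to0,\qquad\frac1p\mathbb E\,(\xi^k)^TXx\to0.\end{gathered}\tag{9}$$

**Reduction to a rotated family.** Odd $P$ contribute zero, so assume $P$ is even. Unfold the recursion in any statistic of (9). The result is a finite sum over trees, with matrices on the edges and Gaussian monomials on the vertices. Since $f$ is odd, the degree of each vertex plus the degree of its monomial is even.

Wick's formula pairs the Gaussian factors by edges carrying identity matrices. Each expectation is therefore a linear combination of sums
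$$\frac1p\sum_{i:\mathcal V\to[p]}\ \prod_{\text{edges }uw}X^{uw}_{i(u)i(w)}$$
over connected multigraphs with even degrees. The edge matrices are linear combinations of words with bounded coefficients.

Split each edge matrix into a multiple of $I$ and a trace-free part. Contract an identity edge, or delete it if it is a loop. Remove a vertex of degree two that has no loop by multiplying its two matrices. These operations reduce the number of edges and keep all degrees even. Repeating them, we reach one of three cases:

- a single vertex with no edges, of value one;
- a single vertex with one trace-free loop, of value zero;
- a graph with trace-free edges and all degrees at least four.

The last graph has at least $2|\mathcal V|$ edges. By flatness, its value is at most $p^{-1+o(1)}$ in magnitude.

Thus the limits in (9) depend only on normalized traces of words, and all averaged moments of the iterates are bounded. Now conjugate all the matrices by one Haar orthogonal matrix $O$. This preserves the traces. It preserves the entrywise bounds except with superpolynomially small probability. So it suffices to prove (9) for the conjugated matrices, averaging also over $O$.

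**The rotated family.** Put $\bar x=O^Tx$, which is now independent of $O$. The iteration reads
$$\bar\xi^k=O^T\xi^k,\qquad\bar h^{k+1}=\Psi\bar\xi^k+J\bar x/\langle J\rangle,\qquad h^{k+1}=O\bar h^{k+1}.$$
We show two statements by induction, each up to errors of norm $o(\sqrt p)$ in probability:

- $(h^0,h^1,\dots)$ has i.i.d. rows distributed as $(\mathsf h_k)$, independent of $g$;
- $(\bar\xi^0,\bar\xi^1,\dots)$ has i.i.d. centered Gaussian rows with covariances $\mathbb Ef(\mathsf h_k,G')f(\mathsf h_l,G')$, independent of $\bar x$.

By the moment bounds, such errors remain $o(\sqrt p)$ after applying $f$. We may therefore form each new vector from the Gaussian approximations already constructed, and expose $O$ one vector at a time.

A new $\xi^k$ is asymptotically orthogonal to all earlier $h$'s, because $\mathbb E\partial_hf=0$. A new $\bar h^{k+1}$ is asymptotically orthogonal to all earlier $\bar\xi$'s, because $\langle\Psi\rangle=0$ and these are independent of $\bar x$. Hence the new vector is a deterministic combination of earlier vectors of its own kind, plus a remainder asymptotically orthogonal to all exposed directions.

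If the remainder is $o(\sqrt p)$, we expose nothing. Otherwise we expose its image. Conditionally on the past, $O$ is Haar between the complements of the finitely many exposed directions. So this image is a multiple of a fresh Gaussian vector, up to $o(\sqrt p)$. The covariances are as stated because $O$ preserves inner products.

This completes the induction. The statistics in (9) thus converge in probability, and the moment bounds give convergence in mean.

**Identification of the residual.** Let $\Delta_k=\mathbb E(\mathsf h_{k+1}-\mathsf h_k)^2$. The Hermite expansion, with $1-q^n\le n(1-q)$ for $|q|\le1$, gives
$$\mathbb E\big(f(\mathsf h_{k+1},G')-f(\mathsf h_k,G')\big)^2\le\Delta_k\,\mathbb E(\partial_hf)^2.$$
Thus $\Delta_{k+1}\le\vartheta\Delta_k$, and $\Delta_k\to0$. Define
$$y^\circ=cJ(x+\xi^k)=cj(h^{k+1}+\xi^k),\qquad\tilde y=\psi\Big(\frac{\varphi(g)+h^k}{1+\beta}\Big).$$
By (9), the limit of $\mathbb E|\tilde y-y^\circ|^2/p$ is at most $2\Delta_k+2\mathbb E(\chi-f)^2$. Direct substitution gives
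$$\tilde y=\psi(\varphi(g)+h^k-\beta\tilde y),\qquad h^{k+1}-\beta y^\circ=x-Wy^\circ.$$
Therefore $\tilde y=y(x+\varphi(g)+\zeta,W)$, where $\zeta=h^k-h^{k+1}+(W-\beta I)(\tilde y-y^\circ)$. Lemma 1 gives $|y-\tilde y|\le|\zeta|$.

Let $p\to\infty$, then $k\to\infty$, then $f\to\chi$. From (9) we obtain, for every word $X$,
$$\langle X(S-S^\circ)\rangle\to0,\qquad\langle X(T-T^\circ)\rangle\to0,\qquad\mathbb E\,y^T\varphi(g)/p\to\mathbb E[Ye].$$
Both $S-S^\circ$ and $(T-T^\circ)^T$ are combinations of words with bounded coefficients. Taking them as test matrices proves (3). Formula (8) then follows from (1). ∎

**Proof of Theorem 3.** Run the block algorithm with block length $\lceil\delta p\rceil$ on the same data, and mark its quantities with a bar. We show that it is close to Algorithm 1 and that it is flat.

*Closeness.* Stop both algorithms when either basis exceeds the bound of Lemma 1. The state $\Theta=(A,B)/p$ has increments $\Xi(z,L)/p$, where
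$$\Xi=\big(L^Tyy^TL/\lambda_1^2,\ (I+W)yy^TL/\lambda_1\big).$$
For bounded $L,L'$, Lemma 1 and (5) give
$$\|\mathbb E[\Xi(z,L)-\Xi(z,L')]\|_F\le C'\|L-L'\|_F,\qquad\mathbb E\|\Xi(z,L)-\Xi(z,L')\|_F^2\le C'p\|L-L'\|_F^2.$$
Taking $L'=0$ shows that, within a block, $\bar\Theta$ moves by at most $C'\delta p$ in mean squared norm.

The identity $BA^{-1}-\bar L=[(B-\bar B)-\bar L(A-\bar A)]A^{-1}$, for $\bar L=\bar B\bar A^{-1}$, shows that the basis is $C'$-Lipschitz in $\Theta$. Hence $u_t=\mathbb E\|\Theta_t-\bar\Theta_t\|_F^2$ satisfies
$$u_{t+1}\le(1+C'/p)u_t+C'\delta.$$
It follows that $\mathbb E\|W_t-\bar W_t\|_F^2\le C'\delta p$ for $t\le\tau p$, with $C'$ independent of $\delta$.

*Flatness.* Realize $U$ and $L_0$ as polar factors of Gaussian matrices. Consider the event on which these matrices have all singular values of order $\sqrt p$, and both $[\omega_1,\omega_2,\dots]$ and the residual matrix up to time $\tau p$ have norm at most $C'\sqrt p$. Its probability is at least $1-e^{-\kappa p}$.

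Take two Gaussian inputs in this event, at distance $d$. Their frames differ by at most $C'd/\sqrt p$ and their data matrices by at most $C'd$. By Lemma 1, in each block the residual matrices differ by at most $C'(d+\sqrt p\,\|\Delta\bar L\|_F)$. So the increments of $\bar\Theta$ over the block differ by at most $C'(d/\sqrt p+\|\Delta\bar L\|_F)$.

By induction over blocks, $\bar W_t$ is Lipschitz with constant $(C')^{\tau/\delta+1}/\sqrt p$. The construction commutes with signed permutations of the coordinates.

Let $\delta\to0$ so slowly that $(C')^{\tau/\delta+1}\le\log p$. Lemma 3 shows that $(\bar W_t,V)$ is almost surely flat, and $\|W_t-\bar W_t\|_F=o(\sqrt p)$ in probability. Apply Lemma 4 along almost surely convergent subsequences. ∎

## D Proof of Theorem 4

From now on, an $o(1)$ attached to a time $t$ tends to zero in probability, uniformly in $t\le\tau p$, and is bounded on the event of Lemma 1. The absolute values of such errors therefore sum to $o(p)$ in probability.

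Write $L,A$ for the state at time $t$, and $y,\mathbf r$ for the next residual and coefficient. By Lemma 1 and Theorem 3, for any $X$ of bounded norm determined by the past,
$$y^TXy/p=\langle XS\rangle+o(1)=\langle XS^\circ\rangle+o(1).\tag{10}$$
Put $q=\mathbf r^TA^{-1}\mathbf r$ and $d=A^{-1}\mathbf r/(1+q)$. The next state satisfies
$$L'=L+yd^T,\qquad\det A'=(1+q)\det A,\qquad|d|^2\le\operatorname{tr}A^{-1}-\operatorname{tr}A'^{-1}.\tag{11}$$

**Size of the basis.** Since $L^Ty=\lambda_1\mathbf r$,
$$\|L'\|_F^2-\|L\|_F^2\le2\lambda_1\log(1+q)+\lambda_2^2p|d|^2.$$
Let $\Lambda=\max_{t\le\tau p}\|L_t\|_F^2/p$. Lemma 2 gives $\|S^\circ\|\le C$, so $|\mathbf r|^2/p\le C\Lambda+o(1)$. By (11) and the AM–GM inequality, w.h.p.
$$\sum_t\log(1+q)\le r\log\big(C\tau(1+\Lambda)\big).$$
Also $\sum_t|d|^2\le1/a$. Thus $\Lambda\le C+C\log(\tau(1+\Lambda))$, which gives $\Lambda\le C\log\tau$. The displayed bound also shows that $\mathcal T=\{t<\lfloor\tau p\rfloor:q\le1\}$ omits at most $Cp\log\tau$ times.

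**The determinant.** Fix a small $\epsilon>0$, and put
$$K=U^TL,\qquad R=(K^TK+\epsilon I)^{-1},\qquad\Phi=\log\det(K^TK+\epsilon I).$$
Apply the inequality $\det(X^TX')^2\le\det(X^TX)\det(X'^TX')$ to $K$ and $K'$, each stacked on $\sqrt\epsilon I$. It gives
$$\Phi'-\Phi\ge2\log\Big|1+\frac{\zeta}{1+q}\Big|,\qquad\zeta=\mathbf r^TA^{-1}RK^TU^Ty.$$
We have $JL=LH$ and $U^TJU=I-(c/\lambda_1)KHK^T$. Therefore
$$U^TS^\circ L=c^2K\big[I-(c/\lambda_1)HK^TK+\sigma^2H\big]H=\lambda_1KN_t.$$
By (10),
$$\zeta=\operatorname{tr}(A^{-1}RK^TKN_t)+o(1)=n_t-\operatorname{tr}(A^{-1}\epsilon RN_t)+o(1).$$
Lemma 2 gives $\|N_t\|\le C$. So $0\le n_t\le C$, and the middle term is at most $C\operatorname{tr}(\epsilon R)/p$ in magnitude.

By Lemma 6, w.h.p. $\Phi_0\ge-C_0p$, with $C_0$ depending only on $\gamma$. Suppose $\Phi\ge-(C_0+1)p$, and let $k$ eigenvalues of $K^TK$ be at most $\sqrt\epsilon$. Then
$$\Phi\le k\log(2\sqrt\epsilon)+\|L\|_F^2,\qquad\operatorname{tr}(\epsilon R)\le k+r\sqrt\epsilon.$$
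Hence $\operatorname{tr}(\epsilon R)/p\le\delta(\epsilon)$, where $\delta(\epsilon)\to0$ as $\epsilon\to0$ with $\tau$ fixed.

Until $\Phi$ first falls below $-(C_0+1)p$, we thus have
$$\Phi'-\Phi\ge\frac{\kappa n_t}{1+q}-C\delta(\epsilon)-o(1).$$
The last error is bounded, because interlacing of singular values bounds $\Phi'-\Phi$ from below for fixed $\epsilon$.

Choose $\epsilon$ with $C\tau\delta(\epsilon)\le1/2$. Then w.h.p. $\Phi$ never falls that far, and we may sum over all times. At the final time, $\Phi\le r\log(1+\|L\|_F^2/r)\le Cp\log\log\tau$. The theorem follows. ∎

## E Proof of Theorem 5

Write $f_t=\mathbb EF(W_t,\Sigma)$ and $F_\theta=\mathbb EF(\theta\Sigma,\Sigma)$. We prove three inequalities, which together give the theorem:
$$f_t\le f_{t_0}+C\,\mathbb E\operatorname{tr}A_{t_0}^{-1}+o(1),\tag{12}$$
$$f_{t_0}\le F_\theta+C\theta\,\mathbb ED_{t_0}+o(1),\tag{13}$$
$$f_t\ge F_\theta-C/\theta+\kappa\,\mathbb ED_t-o(1).\tag{14}$$
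Throughout, Lemma 2 gives $S^\circ\preceq Cc^2J^2\preceq C(I+W)^{-2}$.

**Proof of (12).** To bound the loss of an independent sample at $L'=L+yd^T$, keep its minimizers from $L$. This gives
$$p\big[F(W',\Sigma)-F(W,\Sigma)\big]\le-\frac{y^TSLA^{-1}L^Ty}{\lambda_1^2(1+q)}+\frac{|y|^2\,d^TL^TSLd}{2\lambda_1^2}.$$
By (10), the first numerator equals $\operatorname{tr}(SLA^{-1}L^TS)+o(1)$, and this trace is nonnegative.

In the second term, $L^TS^\circ L\preceq CI$. The contribution of $S-S^\circ$ has conditional mean absolute value at most $C'\|S-S^\circ\|_*/p=o(1)$. So one step increases $F$ by at most $C|d|^2+o(1)/p$. Summing with (11) proves (12).

**Proof of (13).** By (6) and Theorem 3, at time $t_0$,
$$F(W_{t_0},\Sigma)-F(\theta\Sigma,\Sigma)\le\tfrac\theta2\langle S\Sigma\rangle\le C\theta D_{t_0}+o(1).$$

**Proof of (14).** The loss is convex in $z$, with gradient $y$. Its tangent at $x/2+e$, followed by Jensen's inequality, gives
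$$F(W_t,\Sigma)\ge F(W_t,\Sigma/2)+\langle T(W_t,\Sigma/2)\rangle\ge F(W_t,0)+\kappa D_t-o(1).$$
Here we used Theorem 3, $c\ge\kappa$ and $J\succeq(I+W_t)^{-1}$.

Next, let $W^\sharp$ be an independent Haar rotation of $W_t$. Given $W_t$, it is a Lipschitz function of a random $p\times r$ frame, so Lemmas 3 and 4 apply to $(W^\sharp,\eta I)$. When $V=\eta I$, both (2) and (8) depend only on the spectrum of $W$. Hence $F(W_t,\eta I)=F(W^\sharp,\eta I)+o(1)$. Since $|F(W,\eta I)-F(W,0)|\le\lambda_2\eta$, the same holds at $\eta=0$.

By Lemma 1, $W^\sharp\preceq w\Sigma^\sharp$ with overwhelming probability, where $w=C'$ and $\Sigma^\sharp$ is distributed as $\Sigma$. As $F$ decreases in $W$,
$$\mathbb EF(W_t,0)\ge\mathbb EF(w\Sigma,0)-o(1).$$

Choose $\theta'=2^k\theta\ge w+\theta$. For $x$ in the range of $\Sigma$ we have $y^Tx-\frac\theta2|\Sigma y|^2\le|x|^2/(2\theta)$. So (1) gives $\mathbb EF(w\Sigma,0)\ge F_{\theta'}-1/(2\theta)$.

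Finally, Lemmas 3 and 4 apply to $(u\Sigma,\Sigma)$ for fixed $u\ge1$. With (6) they give $F_u-F_{2u}\le C/u+o(1)$. Summing over the $k$ doublings gives $F_{\theta'}\ge F_\theta-C/\theta-o(1)$. This proves (14). ∎

## F Proof of Theorem 1

By Theorem 3 and Lemma 2, uniformly in $t\le\tau p$,
$$\mathrm{MSE}_{t+1}=\mathbb E\big[s^2+\sigma^2\langle(I-J)^2\rangle\big]+o(1)\le C_*\lambda_2^2+C\,\mathbb ED_t+o(1).$$
Here we used $c^2s^2\le D_t$. Since $D_t\le1$, the uniform bound follows. It remains to prove $\mathbb ED_t\le C\varepsilon(\tau)+o(1)$ for $\tau p/2\le t\le\tau p$. We may assume $\tau\ge C$.

**A time with small $D_t$.** Put $X=(c/\lambda_1)(I-\Sigma)LH$. By (4), $c\ge\kappa$ and Cauchy–Schwarz,
$$n_t\ge\kappa\operatorname{tr}(HA^{-1}H)+\kappa\operatorname{tr}(XA^{-1}X^T)\ge\kappa\,\frac{(\operatorname{tr}H+\operatorname{tr}XL^T)^2}{\operatorname{tr}A+\operatorname{tr}LAL^T}.$$
We have $\operatorname{tr}H=r-\operatorname{tr}(I-J)$ and $XL^T=(I-\Sigma)(I-J)$. Hence
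$$\operatorname{tr}H+\operatorname{tr}XL^T=\operatorname{tr}\Sigma J\ge pD_t.$$

For the denominator, note that $\operatorname{tr}LAL^T=\max_{\tilde L}(2\operatorname{tr}\tilde L^TB-\operatorname{tr}\tilde LA\tilde L^T)$. So one step increases the denominator by at most $|\mathbf r|^2+|(I+W)y|^2$. By (10) and $S^\circ\preceq C(I+W)^{-2}$, this is at most $(C+o(1))p$. Thus w.h.p. $n_t\ge\kappa pD_t^2/t$ for all $p\le t\le\tau p$.

Sum over $t\in[\sqrt\tau p,\tau p/2]$ and apply Theorem 4. The times outside $\mathcal T$ contribute at most $C\log\tau/\sqrt\tau$. For large $p$ we obtain
$$\sum_{\sqrt\tau p\le t\le\tau p/2}\mathbb ED_t^2/t\le C\log\log\tau.$$
Therefore some deterministic $t_0$ in this range has $\mathbb ED_{t_0}\le C\varepsilon(\tau)^2$.

**The remaining step size.** Put $\iota_t=\operatorname{tr}A_t^{-1}\le1/a$, which decreases in $t$. Apply Jensen's inequality in the eigenbasis of $L^TL$, with the diagonal entries of $A^{-1}$ as weights. It gives
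$$n_t\ge\kappa\operatorname{tr}(A^{-1}H^2)\ge\kappa\iota_t\Big(1+\frac{\operatorname{tr}(A^{-1}L^TL)}{\lambda_1\iota_t}\Big)^{-2}\ge\frac{\kappa\iota_t^3}{\log^2\tau}.$$
At least $\sqrt\tau p/2$ times before $t_0$ belong to $\mathcal T$. So Theorem 4 gives $\iota_{t_0}\le C\tau^{-1/6}\log\tau\le C\varepsilon(\tau)$ w.h.p.

Theorem 5 with $\theta=1/\varepsilon(\tau)$ completes the proof. ∎

## G Proof of Theorem 2

By Theorem 4, w.h.p. $\langle W_t\rangle\le C\log\tau$ for all $t\le\tau p$, with $C$ independent of $M$. So the second claim of Lemma 2 applies at all these times. It gives $\operatorname{tr}H=pj-(p-r)\ge\kappa p$. By (4),
$$n_t\ge\kappa(\operatorname{tr}H)^2/\operatorname{tr}A_t\ge\kappa p^2/\operatorname{tr}A_t.$$
As in Section F, Theorem 4 now gives, for large $p$,
$$\sum_{\sqrt\tau p\le t\le\tau p}\mathbb E\min\Big\{\frac1t,\frac p{\operatorname{tr}A_t}\Big\}\le C\log\log\tau.$$

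Let $\Lambda=1+\max_{t\le\tau p}\mathrm{MSE}_t^{1/2}$. Since $\lambda_1|\mathbf r_t|^2=y_t^T\hat x_t\le\lambda_2\sqrt p\,|\hat x_t|$, we have $\mathbb E\operatorname{tr}A_t\le C\Lambda pt$ for $t\ge p$. By Markov's inequality, each summand above is at least $\kappa/(\Lambda t)$. Hence $\Lambda\ge\kappa\log\tau/\log\log\tau$, which proves the theorem for $\tau\ge C$. ∎

## H Proof of Theorem 6

Write $X=U\Omega$, where $\Omega$ is an $r\times n$ standard Gaussian matrix independent of $U$. Let $\tilde\Omega=(\Omega\Omega^T)^{-1/2}\Omega$. For a column $i$, let $u$ be the unit vector along $U\tilde\Omega_i$, and let $P'=\Sigma-uu^T$. Let $\mathcal K$ be the set of $y\in[-1,1]^p$ that agree with $\operatorname{sign}(e_i)$ on the support of $e_i$.

By hypothesis, we can fix $\eta_0\in(0,\rho\gamma)$ with $(\gamma^*-\eta_0)/(1-\eta_0)<\gamma$. Call the column *blocked* if every $y\in\mathcal K$ with $u^Ty\ge\sqrt{\eta_0p}$ has $|P'y|\ge\kappa\sqrt p$.

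**Each column is blocked w.h.p.** Represent $u$ as $g_1/|g_1|$, and $P'$ as the projector onto the range of $(I-uu^T)\Gamma$. Here $g_1$ and $\Gamma\in\mathbb R^{p\times(r-1)}$ are standard Gaussian.

For another standard Gaussian vector $g$, let $b$ equal $\alpha^*\operatorname{sign}(e_i)$ on the support of $e_i$, and $g$ clipped at $\alpha^*$ elsewhere. Then
$$|b|^2=\gamma^*p+o(p),\qquad\max_{y\in\mathcal K}(g-b)^Ty=-p\mu(\alpha^*)+o(p)=o(p).$$
So $g^Ty\le\sqrt{\gamma^*p}\,|y|+o(p)$ on $\mathcal K$. Apply this to fine nets of unit combinations of $g$ and $g_1$. We get, uniformly on $\mathcal K$,
$$(g^Ty)^2+(g_1^Ty)^2\le\gamma^*p|y|^2+o(p^2).$$

Now take $y\in\mathcal K$ with $u^Ty\ge\sqrt{\eta_0p}$. Put $\bar y=(I-uu^T)y$ and $\eta=(u^Ty)^2/|y|^2$. Then $\eta_0\le\eta\le\gamma^*+o(1)$, $|\bar y|\ge\kappa\sqrt p$, and
$$\frac{(g^T\bar y)^2}{p|\bar y|^2}\le\frac{\gamma^*-\eta}{1-\eta}+o(1)\le\gamma-\kappa.$$
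Lemma 7 gives $|\Gamma^T\bar y|\ge\kappa p$ for all such $y$. Since $|\Gamma^T\bar y|\le\|\Gamma\|\,|P'y|$, the column is blocked.

By Markov's inequality, w.h.p. all but $o(n)$ columns are blocked and also satisfy $n|\tilde\Omega_i|^2=(\gamma+o(1))p$.

**An accurate solution is impossible.** Suppose a solution has $\|\hat X-X\|_F^2\le\epsilon^2pn$. Write $o_\epsilon$ for a quantity that vanishes as $p\to\infty$ and then $\epsilon\to0$, uniformly in $\lambda$.

By optimality, there is $\mathbf Y\in\partial\|\cdot\|_1(Z-\hat X)$ with $\lambda\mathbf Y\in\partial\|\cdot\|_*(\hat X)$. Only $o_\epsilon pn$ entries satisfy $0<|E_{ki}|\le\sqrt\epsilon$. At most $\epsilon pn$ entries of $\hat X-X$ exceed $\sqrt\epsilon$ in magnitude. So $\mathbf Y$ agrees with $\operatorname{sign}E$ on all but $o_\epsilon pn$ entries of the support. As $\|\lambda\mathbf Y\|_F^2\le p$, the number $\nu=1/(\lambda\sqrt n)$ is at least $\sqrt\rho-o_\epsilon$.

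Next, $\operatorname{tr}(\lambda\mathbf Y^TX)\ge\|X\|_*-2\epsilon p\sqrt n$. The matrix $\lambda U^T\mathbf Y$ is a contraction, and w.h.p. $\sigma_{\min}(\Omega)\ge\kappa\sqrt n$. Hence
$$\|\lambda U^T\mathbf Y-\tilde\Omega\|_F^2\le\frac{2\big(\|X\|_*-\operatorname{tr}(\lambda\mathbf Y^TX)\big)}{\sigma_{\min}(\Omega)}\le C\epsilon p.$$
At least half of the columns $y$ of $\mathbf Y$ are therefore within $o_\epsilon\sqrt p$ of their set $\mathcal K$ and satisfy
$$u^Ty\ge\nu(\sqrt\gamma-o_\epsilon)\sqrt p,\qquad|P'y|\le o_\epsilon\nu\sqrt p.$$
The first inequality forces $\nu\le C$. For small $\epsilon$, these columns are not blocked, which is a contradiction. ∎

## I Technical Lemmas

**Lemma 5** (Poincaré–Miranda). *Let $f_1,f_2$ be continuous on a rectangle. Suppose each $f_i$ is nonnegative on one of the two sides where the $i$-th coordinate is constant, and nonpositive on the other. Then $f_1$ and $f_2$ have a common zero.*

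**Lemma 6** (Wilks' distribution). *Let $K$ be an $r\times r$ block of a Haar orthogonal $p\times p$ matrix. Then $\det(K^TK)$ is distributed as a product of independent $\mathrm{Beta}(i/2,(p-r)/2)$ variables, $1\le i\le r$. In particular, if $r/p\to\gamma\in(0,1)$, then $p^{-1}\log\det(K^TK)$ converges in probability to the finite number $\int_0^\gamma\log\frac u{u+1-\gamma}\,du$.*

**Lemma 7** (Gordon [10]). *Let $\Gamma\in\mathbb R^{p\times k}$ and $g\in\mathbb R^p$ be standard Gaussian, and let $\mathcal S$ be a nonempty subset of the unit sphere. Then*
$$\mathbb E\inf_{u\in\mathcal S}|\Gamma^Tu|\ge\sqrt{k-1}-\mathbb E\sup_{u\in\mathcal S}g^Tu.$$
*Both extrema are $1$-Lipschitz functions of the Gaussian input, so each has variance at most one.*
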